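\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\qed}{\hfill$\blacksquare$}

\begin{document}
\title{Exact Minimax Adaptation to an Unknown Variation Budget\\ in General Sequential Decision Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A decision maker acts for $T$ epochs in an environment whose cumulative change is at most $V$, and is compared with a dynamic oracle. We show that, to first order, knowing $V$ is worth nothing. Take any decision problem with observed rewards and any bounded metric of change, and suppose that the minimax regret has order $V^{\gamma}T^{1-\gamma}$ up to logarithms, with $0<\gamma\le1/2$. Then a single policy attains $1+o(1)$ times the minimax regret, simultaneously for all budgets between a power of $\log T$ and $T$. This covers multi-armed bandits, linear bandits and episodic reinforcement learning. The main tool is an envelope policy that combines arbitrary tuned policies with leading constant one. We also determine, up to logarithms, what a stationary guarantee alone implies under drift. In particular, every problem with stationary regret $\sqrt T$ has dynamic regret $\tilde O(\sqrt T+V^{1/3}T^{2/3})$ under unknown Hellinger variation $V$.
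\end{abstract}

\section{Introduction}

\textbf{Background and motivation.} \citet{BGZ} studied a $K$-armed bandit whose mean rewards may move by a total of at most $V$ over $T$ epochs. They showed that the regret against an oracle that plays the best arm at every epoch has minimax order $(KV)^{1/3}T^{2/3}$. Their policy restarts at a frequency computed from $V$. Since $V$ describes the future, it is seldom available, and they asked whether one can do as well, or nearly as well, without it. They suggested an \emph{envelope} policy that switches among subordinate policies tuned to different guesses, and left its analysis open.

Variation budgets have since become a standard model of change in bandits and reinforcement learning. In many such problems the question has been answered up to logarithmic factors, by designing a new policy and comparing its guarantee with a lower bound. Two questions remain. Does knowing $V$ have any value, even a constant factor? And does the answer depend on the structure of the problem? Comparing rates cannot settle either one.

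\paragraph*{Main contributions.} We answer both questions for general problems with observed rewards.

\emph{Exact adaptation.} Let $\R^*(V,T)$ be the minimax regret when $V$ is known, and suppose it has order $V^\gamma T^{1-\gamma}$ up to logarithms, with $0<\gamma\le 1/2$. We construct a policy $\bar\pi$, which is not told $V$, whose worst-case regret satisfies
\[
\sup_{\log^{c}T\,\le\, V\,\le\, T}\ \frac{\R^{\bar\pi}(V,T)}{\R^*(V,T)}\ \longrightarrow\ 1\qquad(T\to\infty)
\]
for a constant $c$ (Theorems \ref{thm:low} and \ref{thm:exact}). The proof needs neither the leading constant nor the form of a minimax policy. To our knowledge the result is new even for two arms.

\emph{An envelope policy with leading constant one.} Given any tuned policies whose guarantees are linear in the horizon and the variation, we attain the best of those guarantees in hindsight (Theorem \ref{thm:env}). The policies are black boxes, and each may use its own notion of variation.

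\emph{What stationary learning implies.} Any policy with stationary regret $T^\alpha$, $1/2\le\alpha<1$, yields dynamic regret $\tilde O(T^\alpha+V^{2(1-\alpha)/3}T^{(1+2\alpha)/3})$ under unknown Hellinger variation. For no $\alpha$ can this be improved in general (Theorem \ref{thm:stat}).

\paragraph*{Further contrast with related work.} Adaptation up to logarithmic factors is due to \citet{AGO} and \citet{CLLW} for multi-armed and contextual bandits. Finer measures of change are treated by \citet{SK} and \citet{AGL}. The closest general result is the reduction of \citet{WL}. It loses logarithmic factors, and it requires a base policy that reports optimistic value estimates and tolerates small drift. It also handles continuing Markov decision processes, which we do not. The bandit-over-bandit method of \citet{CSZ} runs Exp3 over tuned policies on blocks of time. It adds a term of order $T^{3/4}$, which dominates $V^{1/3}T^{2/3}$ when $V<T^{1/4}$.

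We borrow from these works. Testing fresh policies on randomly selected intervals comes from \citet{AGO} and \citet{CLLW}, and our dyadic schedule, with priority for the shortest interval, follows \citet{WL}. Separating a main learner from its challengers at random, and doubling on accumulated evidence, appear in \citet{Zhang}, who obtains near-optimal switching regret for oblivious adversarial bandits. Our outer layer is a version of bandit-over-bandit. The new ingredients are a test that bounds regret to within a factor $1+o(1)$, a cheap reference policy that removes the $T^{3/4}$ overhead, and a lower bound that matches the resulting guarantee exactly. Exact adaptation in nonparametric estimation goes back to \citet{EP}.

\paragraph*{Structure of the paper.} \S2 formulates the problem. \S3 presents the lower bound, the envelope policy and exact adaptation. \S4 starts from a stationary policy. All proofs are in the Appendix.

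\section{Problem Formulation}

We use the decision-making framework of \citet{FKQR}. A \emph{model} assigns to each decision $x$ the law of an outcome, which consists of a reward in $[0,1]$ and possibly a side observation. Decisions and outcomes lie in standard Borel spaces. A class $\M$ of models is known, and nature fixes $\mu=(\mu_1,\dots,\mu_T)\in\M^T$ in advance. At epoch $t$ the decision maker picks $x_t$ and sees a fresh outcome drawn from $\mu_t$, including the reward $r_t$.

In a bandit problem a decision is an arm. In episodic reinforcement learning it is a control rule, and the side observation is the trajectory.

\paragraph*{Temporal variation.} Let $D\le1$ be a pseudo-metric on $\M$, and put $\V(\mu)=\sum_{t<T}D(\mu_t,\mu_{t+1})$. The largest difference between mean rewards gives the variation of \citet{BGZ}. The discrete metric gives the number of changes, written $S(\mu)$.

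\paragraph*{Admissible policies and regret.} Policies are non-anticipating, may randomize, and are told their horizon. Let $f_t(x)$ be the mean reward under $\mu_t$, and let $\Delta_t(x)=\sup f_t-f_t(x)$. The \emph{loss} of a run is $\sum_t\Delta_t(x_t)$, and its expectation is the regret $R^\pi(\mu)$.

A policy with horizon $h$ can also be run on any fixed set of at most $h$ epochs. Its worst-case guarantees still apply, because neither passing to a subsequence nor repeating the last model increases the variation.

\paragraph*{Budget of variation and minimax regret.} Define
\[
\R^\pi(V,T)=\sup_{\mu\in\M^T:\ \V(\mu)\le V}R^\pi(\mu),\qquad \R^*(V,T)=\inf_\pi\R^\pi(V,T).
\]
The problem is \emph{regular} if there are $\gamma\in(0,1/2]$ and $c\ge1$ such that, with $\ell(T)=c\log^c(eT)$,
\[
V^\gamma T^{1-\gamma}/\ell(T)\ \le\ \R^*(V,T)\ \le\ \ell(T)\,V^\gamma T^{1-\gamma}\qquad\text{for all }1\le V\le T.
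\]
This condition concerns only policies that know $V$. It holds with $\gamma=1/3$ for $K$-armed bandits \citep{BGZ}, linear bandits \citep{CSZ,WL} and tabular episodic problems \citep{Mao}, with sizes and dimensions held fixed. It holds with $\gamma=1/2$ for $K$-armed bandits under the discrete metric \citep{ACFS}.

Throughout, $T\ge2$, $L=1+\lceil\log_2T\rceil$, and $C$ is an absolute constant that may change from line to line.

\section{Analysis of the Minimax Regret}

\subsection{Lower bound}

Suppose that nature has no budget but pays a price $\lambda\ge0$ per unit of variation. Set
\begin{equation}\label{eq:psi}
\Lambda_h(\lambda)=\inf_\pi\sup_{\nu\in\M^h}\{R^\pi(\nu)-\lambda\V(\nu)\},\qquad
\eps(\lambda)=\inf_{h\ge1}\frac{\Lambda_h(\lambda)}h,\qquad
\psi(\delta)=\inf_{\lambda\ge0}\{\eps(\lambda)+\lambda\delta\}.
\end{equation}
The function $\psi$ is concave and nondecreasing, with values in $[0,1]$. It will turn out to be the minimax regret per epoch at variation $\delta$ per epoch.

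\begin{theorem}\label{thm:low}\textbf{\textup{(Exact lower bound)}}
For every regular problem there is a constant $c$ such that, for all large $T$ and all $V\in[\log^cT,\,T]$,
\[
\R^*(V,T)\ \ge\ \bigl(1-C\log^{-2}T\bigr)\,T\,\psi(V/T).
\]
\end{theorem}

\paragraph*{Key ideas in the proof of Theorem \ref{thm:low}.} A policy that knows $V$ is protected by a hard constraint, whereas $\psi$ is defined through guarantees that hold on all sequences. We convert the first kind of guarantee into the second. Cut the horizon into polylogarithmically many blocks. After some history, the given policy must have a good linear guarantee on every next block of moderate variation. Otherwise nature could chain bad blocks within its budget. On blocks of large variation that guarantee says nothing, so we supervise the policy with the monitor described below and stop it when it falls behind. The supervised policy has nearly the same linear guarantee on all sequences, and this bounds $\psi$.

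\subsection{An exactly optimal policy}

We are given subordinate policies $\pi^1,\dots,\pi^M$ and a number $d\ge1$. For each horizon $h\le T$ they satisfy
\begin{equation}\label{eq:G}
R^{\pi^m}(\nu)\ \le\ \eps_mh+\lambda_m\V_m(\nu)+\sqrt{dh}\qquad\text{for all }\nu\in\M^h .
\end{equation}
Here $\eps_m,\lambda_m\ge0$, and $\V_m$ is the variation in a pseudo-metric that may depend on $m$. The envelope policy uses $d$, but not $\eps_m$, $\lambda_m$ or $\V_m$. Put
\[
\Psi(\mu,h)=\min_m\{\eps_mh+\lambda_m\V_m(\mu)\},\qquad
\bar\Psi(\mu,T)=\max_{1\le h\le T}\sqrt{T/h}\ \Psi(\mu,h).
\]
Thus $\Psi(\mu,T)$ is the best guarantee in hindsight. The quantity $\bar\Psi(\mu,T)$ has the same order whenever $\Psi(\mu,h)$ grows at least like $\sqrt h$.

\paragraph*{Cycles and contrasts.} Epochs are grouped into \emph{cycles} of length $w$, and cycles into \emph{blocks} of $n$ cycles. At the start of cycle $g$ a \emph{reference} policy proposes a decision $x_g$. It is played at one uniformly random epoch $\tau_g$ of the cycle, and only that outcome is returned to the reference.

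The other $w-1$ epochs are \emph{working} epochs. Either they are given to another policy, which sees only the outcomes of its own epochs, or the cycle is \emph{copied}, meaning that $x_g$ is played throughout. The \emph{contrast} of the cycle is
\[
z_g=\sum_{t\in g,\ t\ne\tau_g}r_t\ -\ (w-1)\,r_{\tau_g}.
\]
Fix an accuracy $\eta\in(0,1/8]$, and set $\sigma=w(\sqrt d+10\sqrt L)$ and $H=L/\eta$.

\medskip\hrule\medskip
\noindent\textbf{Audit$(m,k)$.} Number the remaining cycles of the block $1,\dots,n'$.
\begin{enumerate}
\item Start a fresh copy of $\pi^m$, with horizon $n$, as the reference.
\item A \emph{window} is an interval $J=\{i2^j+1,\dots,(i+1)2^j\}\subseteq[1,n']$. Select each window independently with probability $p_J=w^{-1}\sqrt{|J|/n}$. A cycle is \emph{owned} by the shortest selected window containing it, and is \emph{free} if there is none.
\item Each selected window $J$ draws a subordinate uniformly and runs a fresh copy, with horizon $w|J|$, on the working epochs of the cycles it owns. This \emph{probe} sums its contrasts. It stops and raises an \emph{alarm} if the sum reaches $2\sigma\sqrt{|J|}$. It stops silently if the sum falls to $-4H\sigma\sqrt{|J|}$. Once it stops, its remaining cycles are copied.
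\item End after the $k$th alarm, or at the end of the block.
\end{enumerate}

\noindent\textbf{Monitor.} For the quotas $k=1,2,4,\dots$, and within each quota for $m=1,\dots,M$, run Audit$(m,k)$, until the block ends. If $\kappa$ alarms were raised in all, report
\[
Z=2000\,(Mw/\eta)\,\sigma\sqrt n\,(\kappa+ML^3).
\]

\noindent\textbf{Challenge by a policy $\rho$ with stake $s$.} Alongside the monitor, run $\rho$ with horizon $wn$ on the working epochs of the free cycles, summing its contrasts. If the sum falls below $-s$, stop and copy the remaining free cycles. The \emph{gain} $G$ is the final sum. With no challenger, all free cycles are copied and $G=0$.

\medskip
\noindent\textbf{Envelope policy $\bar\pi$.} Set $w=\lceil M^4L^6/\eta^4\rceil$, $N=(Mw)^{10}$ and $n=\lfloor T/(Nw)\rfloor$. For blocks $b=1,\dots,N$:
\begin{enumerate}
\item Let $Q_b$ be the least power of two that is at least $wN+\sum_{b'<b}Z_{b'}$, and let $s_b=Q_bN^{-5/8}$. If $b=1$ or $Q_b\ne Q_{b-1}$, restart Exp3 on $\{0,\dots,M\}$, tuned for $N$ rounds.
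\item Draw $m$ from Exp3. Run a fresh monitor, challenged by $\pi^m$ with stake $s_b$. The index $0$ means no challenger.
\item Record $Z_b$, and give Exp3 the reward $(\min\{G,s_b\}+2s_b)/(3s_b)\in[0,1]$.
\end{enumerate}
Play arbitrarily in the fewer than $Nw$ epochs left over.
\medskip\hrule\medskip

\begin{theorem}\label{thm:env}\textbf{\textup{(Oracle inequality)}}
Under \eqref{eq:G}, for every $\mu\in\M^T$,
\begin{equation}\label{eq:sharp}
R^{\bar\pi}(\mu)\ \le\ \Psi(\mu,T)+C\eta\,\bar\Psi(\mu,T)+(ML/\eta)^{C}\sqrt{dT}.
\end{equation}
Moreover, a single unchallenged monitor with $\eta=1/8$, $w=64$ and $n=\lfloor T/64\rfloor$ has regret at most
\begin{equation}\label{eq:coarse}
CM^2L^4\bigl(\Psi(\mu,T)+\sqrt{dT}\bigr).
\end{equation}
\end{theorem}

\paragraph*{Key ideas in the proof of Theorem \ref{thm:env}.} Raw rewards are a poor basis for comparing subordinates, because the oracle's own reward fluctuates by much more than the regret. The contrast cancels this fluctuation and leaves a difference of two losses. The reference is optimal only up to logarithmic factors, but it uses so few epochs that its cost is of lower order.

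Exp3 also needs to know the scale of the losses, and the alarms supply it. While alarms are few, copying the reference already meets the target to within a factor $1+O(\eta)$. Once they are many, the stakes are large enough for the best subordinate to run almost unhindered.

Applying Theorem \ref{thm:env} to policies that nearly solve \eqref{eq:psi} matches the lower bound.

\begin{theorem}\label{thm:exact}\textbf{\textup{(Exact adaptation)}}
For every regular problem there is a constant $c$ with the following property. For all large $T$ there is a policy $\bar\pi$, not depending on $V$, such that
\[
\R^{\bar\pi}(V,T)\ \le\ \bigl(1+C\log^{-2}T\bigr)\,\R^*(V,T)\qquad\text{for all }V\in[\log^cT,\,T].
\]
In this range $\R^*(V,T)=(1+o(1))\,T\psi(V/T)$. For $1\le V\le\log^cT$, the ratio $\R^{\bar\pi}/\R^*$ is at most a power of $\log T$.
\end{theorem}

\subsection{Further extensions and discussion}

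\paragraph*{Explicit subordinates.} The subordinates in Theorem \ref{thm:exact} are defined through minimax problems and need not be tractable. The envelope itself adds little computation and applies to explicit policies. For example, the analysis in \citet{BGZ} shows that Rexp3 with batch size $\min\{j,h\}$ satisfies \eqref{eq:G} with $\eps=2\sqrt{(e-1)K\log K/j}$, $\lambda=2j$ and $d=CK\log K$. Take a geometric grid of batch sizes with ratio $1+\eta$, and add one subordinate with the trivial guarantee $(\eps,\lambda)=(1,0)$. Then \eqref{eq:sharp} gives $1+O(\eta)$ times the bound for the best batch size in hindsight, plus $(L/\eta)^C\sqrt{KT\log K}$.

\paragraph*{Relation to model selection.} Combining bandit policies generally has a polynomial price \citep{MZ}. Theorem \ref{thm:env} avoids it because the subordinates share the start-up term $\sqrt{dh}$, which makes short trials informative. It also uses the fact that $\mu$ is fixed in advance.

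\paragraph*{Limits of the results.} The powers of $\log T$ are large, so the results are asymptotic. We do not evaluate $\psi$, and we do not claim exactness for bounded budgets. Our envelope differs from the particular one simulated by \citet{BGZ}, about which we prove nothing.

\section{Adapting from a Stationary Policy}

For many problems only a stationary guarantee is available. Write $\Hel^2(P,P')=1-\int\sqrt{dP\,dP'}$. Say that $D$ \emph{dominates the Hellinger distance} if, for any two models and any decision, the Hellinger distance between the two outcome laws is at most the $D$-distance between the models.

\begin{theorem}\label{thm:stat}\textbf{\textup{(From stationary to dynamic regret)}}
Let $D$ dominate the Hellinger distance, and let $\alpha\in[1/2,1)$ and $B\ge1$. Suppose that for each $h\le T$ some policy has regret at most $Bh^\alpha$ on every constant sequence of length $h$. Then one policy, which uses these as black boxes, satisfies for every $\mu\in\M^T$
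\[
R^\pi(\mu)\le CL^9B\Bigl(T^\alpha+\min\bigl\{S(\mu)^{1-\alpha}T^\alpha,\ \V(\mu)^{2(1-\alpha)/3}T^{(1+2\alpha)/3}\bigr\}\Bigr).
\]
Conversely, for every such $\alpha$ and all $1\le V\le T$, some problem satisfies these assumptions with $B\le CL$ and has $\R^*(V,T)\ge V^{2(1-\alpha)/3}T^{(1+2\alpha)/3}/(4L)$.
\end{theorem}

When only rewards are observed, replace each reward $r$ by a Bernoulli variable with mean $(1+2r)/4$. This halves all gaps and makes the largest difference of means dominate the Hellinger distance. So every structured bandit with a $\sqrt T$ policy for bounded noise obeys the upper bound $\tilde O(\sqrt T+V^{1/3}T^{2/3})$ in the original metric of \citet{BGZ}.

For $\alpha>1/2$, \citet{WL} obtain the smaller order $(V^{1-\alpha}T)^{1/(2-\alpha)}$ under their robustness assumption. The converse shows that a stationary guarantee alone does not imply it.

\appendix
\section{Proofs of main results}

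\subsection{Auxiliary lemmas}

Lemmas \ref{lem:audit}--\ref{lem:chal} concern one block $b$ and hold whenever $\eta\le1/8$, $w\ge8/\eta$ and $wn\le T$.

Give every run of a policy its own internal randomness and its own independent seeds for the outcomes at each epoch. This does not change the law of play, since each epoch is used by at most one run. It also defines each run beyond the time at which it is stopped, and we use these continuations freely.

Let $a_g=\frac{w-1}w\sum_{t\in g}\Delta_t(x_g)$ and $a(J)=\sum_{g\in J}a_g$. Let $y_g$ be the loss in the working epochs of cycle $g$. Condition on the past and on $x_g$. The sum of $r_t+\Delta_t(x_t)$ over the working epochs has mean $\frac{w-1}w\sum_{t\in g}\sup f_t$, and $(w-1)r_{\tau_g}$ has mean $\frac{w-1}w\sum_{t\in g}f_t(x_g)$. Hence $z_g-a_g+y_g$ is a martingale difference, bounded by $2w$.

Consider a run confined to an interval of $j$ cycles, each assigned to it before that cycle begins. By the maximal Azuma--Hoeffding inequality, with probability at least $1-T^{-18}$,
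\begin{equation}\label{eq:noise}
\text{all partial sums of }z_g-a_g+y_g\text{ along the run are at most }\sigma\sqrt j\text{ in absolute value.}
\end{equation}
In a copied cycle $y_g$ has conditional mean $a_g$. In every cycle, the loss at $\tau_g$ has conditional mean $a_g/(w-1)$. The regret of the block therefore equals
\begin{equation}\label{eq:id}
\E\Bigl[\tfrac w{w-1}\,a(b)-\sum_{g\text{ not copied}}z_g\Bigr].
\end{equation}

Call a function $\Phi\ge0$ on intervals of cycles \emph{superadditive} if $\sum_i\Phi(J_i)\le\Phi(J)$ for disjoint subintervals $J_i$ of $J$.

\begin{lemma}\label{lem:audit}\textbf{\textup{(One audit)}}
Condition on the history before an audit with quota $k$. Let $\Phi$ be superadditive and let $\mathcal W$ be a fixed set of windows. Suppose that each window $J\notin\mathcal W$ has $\Phi(J)\le H\sigma\sqrt{|J|}$ and admits a subordinate $m_J$ with the following property: with horizon $w|J|$, on any fixed subset of the epochs of $J$, its loss is at most $(1+\eta)\Phi(J)+2\sigma\sqrt{|J|}$ with probability at least $\eta/2$.

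Let $I$ be the interval covered by the audit and $\kappa$ its number of alarms.
\begin{enumerate}
\item[(i)] With probability at least $1-T^{-12}$,
\[
a(I)\le(1+3\eta)\Phi(I)+3\sigma\sum_{J\in\mathcal W,\ J\subseteq I}\sqrt{|J|}+2000\,\frac{Mw}\eta\,\sigma\sqrt n\,(\kappa+L^2).
\]
\item[(ii)] For fixed $t\le n'$ and any event $E$ determined by the continued reference run,
\[
\PP(E\text{ holds and the quota is reached by cycle }t)\le\frac{L\,\E[a([1,t]);E]}{kw\sigma\sqrt n}+T^{-12}.
\]
\item[(iii)] The expected total contrast of the probes is at least $-5HL\sigma\sqrt n/w$.
\item[(iv)] $\E\,a(\{g\in I: g\text{ is owned}\})\le(8/w)\,\E\,a(I)$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof. Step 1 (Preliminaries).} Continue the audit to the end of the block. The reference run, including the epochs $\tau_g$, is independent of the selections and of the probes' seeds. There are at most $L$ window lengths, and their square roots sum to at most $4\sqrt n$. So each cycle is owned with probability at most $4/w$. There are at most $2n$ windows, so with probability at least $1-T^{-17}$ every probe satisfies \eqref{eq:noise} with $j=|J|$. Call this event $\mathcal G$.

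\textbf{Step 2 (Large losses raise alarms).} Condition on the reference run. Call a window $J\notin\mathcal W$ \emph{exposed} if
\[
a(J)>(1+3\eta)\Phi(J)+6\sigma\sqrt{|J|}.
\]
Say that such a window \emph{succeeds} if all of the following hold: it is selected and draws $m_J$; the cycles it owns carry at least $(1-\eta)a(J)$; and its continued probe has loss $Y\le(1+\eta)\Phi(J)+2\sigma\sqrt{|J|}$.

Shorter windows take an expected part at most $4a(J)/w\le\eta a(J)/2$ of $a(J)$. By Markov's inequality the second condition therefore has probability at least $1/2$, given the first. Given all selections, the probe runs on a fixed set of epochs. Hence $J$ succeeds with probability at least $p_J\eta/(4M)$. Successes of distinct windows of the same length are independent.

On $\mathcal G$, the partial sums of a successful probe are at least $-Y-\sigma\sqrt{|J|}>-4H\sigma\sqrt{|J|}$. Its full sum is at least $(1-\eta)a(J)-Y-\sigma\sqrt{|J|}\ge2\sigma\sqrt{|J|}$. It therefore raises an alarm.

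By the Chernoff bound, a sum $X$ of independent indicators satisfies $\E X\le2X+160L$ with probability at least $1-e^{-20L}$. Apply this to the successes among exposed windows inside $[1,t]$, for every $t$ and every length, and sum over lengths. With probability at least $1-T^{-12}$,
\begin{equation}\label{eq:exposed}
\sum_{J\subseteq I\text{ exposed}}\sqrt{|J|}\ \le\ \frac{4Mw\sqrt n}\eta\,(2\kappa+160L^2).
\end{equation}

\textbf{Step 3 (A stopping-time partition).} Write $I$ as a disjoint union of windows of distinct lengths. Repeatedly halve any piece of length at least two that is exposed or belongs to $\mathcal W$. Every final piece satisfies $a(J)\le(1+3\eta)\Phi(J)+6\sigma\sqrt{|J|}$. For single cycles this holds because $a_g\le w\le\sigma$.

The sum of $\sqrt{|J|}$ over the pieces starts at no more than $4\sqrt n$, and halving $J$ raises it by at most $\frac12\sqrt{|J|}$. Summing over the final pieces, and using superadditivity and \eqref{eq:exposed}, gives (i).

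\textbf{Step 4 (The remaining claims).} Losses are nonnegative. So on $\mathcal G$, an alarm from $J$ by cycle $t$ requires that $J$ be selected and that $a(J\cap[1,t])\ge\sigma\sqrt{|J|}$. Given the reference run, the expected number of such windows is at most
\[
\sum_Jp_J\frac{a(J\cap[1,t])}{\sigma\sqrt{|J|}}\le\frac{L\,a([1,t])}{w\sigma\sqrt n}.
\]
Markov's inequality gives (ii).

The total contrast of a probe is at least $-5H\sigma\sqrt{|J|}$, and $\sum_Jp_J\sqrt{|J|}\le L\sqrt n/w$. This gives (iii).

For (iv), let $E_g$ be the event that the windows ending before $g$ raise fewer than $k$ alarms. Since shorter windows have priority, $E_g$ and $a_g$ are jointly independent of the selections of the windows containing $g$. The event $\{g\in I\}$ is contained in $E_g$, and the two agree when $g$ is free. Thus $\E[a_g;\,g\in I,\ g\text{ owned}]\le(4/w)\E[a_g;E_g]$, while $\E[a_g;\,g\in I]\ge\frac12\E[a_g;E_g]$. Sum over $g$. \qed

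\begin{lemma}\label{lem:mon}\textbf{\textup{(The monitor)}}
Let $\Phi$ be superadditive and let $U\ge\Phi(b)+w\sigma\sqrt n$. Suppose that for each interval $J$ some subordinate with horizon $w|J|$ has regret at most $\Phi(J)+\sigma\sqrt{|J|}$ on every fixed subset of the epochs of $J$. Suppose also that some subordinate with horizon $n$ has regret at most $U/w$ on every fixed set of at most $n$ epochs of the block.

Put $\Gamma=C_1M^2L^3/\eta$, for a large absolute constant $C_1$, and $W_b=\Gamma U$. Then:
\begin{enumerate}
\item[(a)] $a(b)\le(1+6\eta)\Phi(b)+Z$ with probability at least $1-T^{-11}$;
\item[(b)] $\E Z^2\le W_b^2$ and $\E\,a(b)^2\le W_b^2$;
\item[(c)] with any challenger, or none, the regret of the block is at most $\E[a(b)-G]+3W_b/w$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.} In each audit let $\mathcal W$ consist of the windows with $\Phi(J)>H\sigma\sqrt{|J|}$. Markov's inequality verifies the hypothesis of Lemma \ref{lem:audit}. Summing separately over each length gives
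\[
3\sigma\sum_{J\in\mathcal W,\ J\subseteq I}\sqrt{|J|}\le 3L\Phi(I)/H=3\eta\,\Phi(I).
\]
There is at most one alarm per cycle. So every quota used is at most $n$, and there are at most $\min\{n,ML\}$ audits. Summing Lemma \ref{lem:audit}(i) over them proves (a).

When the reference is the subordinate in the second hypothesis, $\E\,a([1,n'])\le U$. By Lemma \ref{lem:audit}(ii), that audit reaches its quota $k$ with conditional probability at most $\bar k/k$, where $\bar k=2LU/(w\sigma\sqrt n)\ge2$. Once $k\ge8\bar k$, each further doubling thus has conditional probability at most $1/8$. The last quota therefore has second moment at most $C\bar k^2$. The number of alarms is at most $2M$ times the last quota, so $(\E Z^2)^{1/2}\le CM^2L^3U/\eta$. With (a) and $a(b)\le T$, this proves (b).

For (c), use \eqref{eq:id}. We have $\E\,a(b)/(w-1)\le2W_b/w$. By Lemma \ref{lem:audit}(iii), the probes of all audits have expected total contrast at least $-W_b/w$. \qed

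\medskip
Write $\mu_J$ for the part of $\mu$ in the interval $J$. Under \eqref{eq:G}, the hypotheses of Lemma \ref{lem:mon} hold with
\begin{equation}\label{eq:PhiU}
\Phi(J)=\Psi(\mu_J,w|J|),\qquad U=w\Psi(\mu_b,n)+w\sigma\sqrt n .
\end{equation}
Indeed, a minimum of superadditive functions is superadditive, and $\Psi(\mu_b,wn)\le w\Psi(\mu_b,n)$.

\begin{lemma}\label{lem:chal}\textbf{\textup{(A challenge)}}
In the setting of Lemma \ref{lem:mon}, let the challenger have regret at most $u$ on every fixed subset of the epochs of the block, and let $s\ge2\sigma\sqrt n$. Then
\[
\E\bigl[a(b)-\min\{G,s\}\bigr]\le u+10W_b/w+W_b\sqrt{2u/s}+W_b^2/s .
\]
\end{lemma}

\noindent\textbf{Proof.} Continue the challenger through all free cycles, and let $Y$ be its loss. The monitor never uses the challenger's outcomes, so $\E[Y\mid\text{monitor}]\le u$.

Suppose \eqref{eq:noise} holds for this run with $j=n$. If the challenger is not stopped, then $G\ge a(\text{free cycles})-Y-\sigma\sqrt n$. If it is stopped, then $-s>G\ge-Y-\sigma\sqrt n$, and so $Y\ge s/2$. In both cases
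\[
a(b)-\min\{G,s\}\le Y+\sigma\sqrt n+a(\text{owned cycles})+a(b)\mathbf 1\{Y\ge s/2\}+(a(b)-s)_+ .
\]
The third term has mean at most $8W_b/w$ by Lemma \ref{lem:audit}(iv). The fourth has mean at most $W_b\min\{1,2u/s\}\le W_b\sqrt{2u/s}$, by Markov's inequality given the monitor. The last is at most $a(b)^2/s$. Failure of \eqref{eq:noise} contributes at most $1$, and $\sigma\sqrt n+1\le2W_b/w$. \qed

\medskip
Given a policy $\pi$ and a fixed initial sequence of models, the \emph{continuation} of $\pi$ is the policy that privately simulates $\pi$ on that sequence and then carries on playing. It is admissible. Its regret on $\nu$ equals the regret that $\pi$ incurs on $\nu$ when $\nu$ follows the initial sequence.

\begin{lemma}\label{lem:psi}\textbf{\textup{(Optimal subordinates)}}
Consider a regular problem and large $T$.
\begin{enumerate}
\item[(a)] $\R^*(V,h)\le h\,\psi((V+1)/h)$ for all $V$ and $h$.
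\item[(b)] There is $A\ge1$, at most a fixed power of $\log T$, such that for all $\delta\ge1/T$ and $k\ge1$,
\[
A^{-1}\min\{1,\delta\}^\gamma\le\psi(\delta)\le A\min\{1,\delta\}^\gamma,\qquad\psi(k\delta)\le A\sqrt k\,\psi(\delta).
\]
\item[(c)] For each $\eta\in(0,1/8]$ there are $M\le CL/\eta$ subordinates that satisfy \eqref{eq:G} with $d=9A^2T^{1-2\gamma}$ and
\[
\Psi(\nu,h)\le(1+\eta)^2\,h\,\psi(v/h)
\]
whenever $1\le h\le T$, the length of $\nu$ is at most $T$, and $v\ge\max\{1,\V(\nu)\}$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof. Step 1 (Concatenation).} Fix $\lambda$. Restarting every $k$ epochs shows $\Lambda_{kh}\le h\Lambda_k$. In the other direction, against any policy with horizon $kh$, choose $k$ blocks of length $h$ in turn, each nearly attaining the supremum in \eqref{eq:psi} for the current continuation. Joining two blocks adds at most $1$ to the variation, so $\Lambda_{kh}\ge k(\Lambda_h-\lambda)$. Dividing by $k$ and taking the infimum over $k$ gives
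\begin{equation}\label{eq:fekete}
\Lambda_h(\lambda)\le h\,\eps(\lambda)+\lambda .
\end{equation}
Since $\R^*(V,h)\le\Lambda_h(\lambda)+\lambda V$ for every $\lambda$, (a) follows.

\textbf{Step 2 (The order of $\psi$).} It suffices to treat $\delta\le1$. Applying (a) with $V=1$ and $h=\lceil2/\delta\rceil$ gives $\psi(\delta)\ge h^{-\gamma}/\ell(h)$.

For the upper bound, put $n=\lceil1/\delta\rceil$, $T_0=64n$ and $\ell=\ell(T_0)$. For $0\le m\le\lceil\log_2T_0\rceil$, let subordinate $m$ with horizon $h$ be minimax within a factor $2$ for the budget $\min\{2^m,h\}$. For each $v$, one of these has regret at most $4\ell(v^\gamma+1)h^{1-\gamma}$ on all sequences of variation at most $v$.

Run an unchallenged monitor for horizon $T_0$ with $\eta=1/8$, $w=64$ and $d=16\ell^2T_0^{1-2\gamma}$. On a sequence $\nu$, Lemma \ref{lem:mon} applies with
\[
\Phi(J)=4\ell\,\V(\nu_J)^\gamma(w|J|)^{1-\gamma},\qquad U=4w\ell\,\V(\nu)^\gamma n^{1-\gamma}+w\sigma\sqrt n .
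\]
Here $\Phi$ is superadditive by H\"older's inequality. The regret is thus at most $\lambda(1+\V(\nu))$, where $\lambda$ is $T_0^{1-\gamma}$ times a polylogarithm of $T_0$. Hence $\psi(\delta)\le\lambda/T_0+\lambda\delta$, which is the required bound. The last inequality of (b) follows from the first two after replacing $A$ by $A^2$, since $\gamma\le1/2$.

\textbf{Step 3 (The subordinates).} Let $\delta_m=(1+\eta)^m/T$ for $m=0,1,\dots$, up to the first value above $T$. Choose $\lambda_m$ with $\eps(\lambda_m)+\lambda_m\delta_m\le(1+\eta)\psi(\delta_m)$, and put $\eps_m=\eps(\lambda_m)$. To bound $\Psi$ we may assume $v\le T$. Take $\delta_m\in[v/h,(1+\eta)v/h]$ and use $\psi((1+\eta)\delta)\le(1+\eta)\psi(\delta)$, which follows from concavity.

It remains to verify \eqref{eq:G}. By \eqref{eq:fekete}, for every $\lambda$ some policy with horizon $h$ has regret at most $\eps(\lambda)h+\lambda\V(\nu)+\lambda+1$. Choose $\lambda'$ with $\eps(\lambda')h+\lambda'\le2h\psi(1/h)\le2Ah^{1-\gamma}$. Let $\pi^m$ be the policy for the price $\min\{\lambda_m,\lambda'\}$. In either case its regret is at most $\eps_mh+\lambda_m\V(\nu)+3Ah^{1-\gamma}$, and $3Ah^{1-\gamma}\le\sqrt{dh}$. \qed

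\subsection{Proofs of the theorems}

\paragraph*{Proof of Theorem \ref{thm:low}.} We extract a block policy from an arbitrary policy and then make its guarantee unconditional.

\textbf{Step 1 (Preliminaries).} Put $\xi=\log^{-2}T$ and $\eta=\xi/A$. Take the subordinates of Lemma \ref{lem:psi}(c), and take $w,N,n$ as in the envelope policy. Then $w$ and $N$ are polylogarithmic in $T$, and $\Gamma\le C\eta\sqrt w$. Let
\[
h=wn,\qquad\delta=V/T,\qquad\bar v=\delta h,\qquad\phi=h\psi(\delta).
\]
For large $T$ we have $\bar v\ge V/(2N)$ and $\phi\ge V^\gamma T^{1-\gamma}/(2NA)$, while $w\sigma\sqrt n$ is at most $T^{1-\gamma}$ times a polylogarithm. So $c$ can be chosen to ensure $\bar v\ge2/\eta$ and $\phi\ge w\sigma\sqrt n$.

Fix a policy $\pi$ and let $R=\R^\pi(V,T)$. We may assume $R\le T\psi(\delta)$, since otherwise there is nothing to prove.

\textbf{Step 2 (A policy for one block).} For a policy $\rho$ with horizon $h$, let $F_\rho(y)$ be the supremum of $\E R^\rho(\nu)$ over finitely supported random sequences $\nu\in\M^h$ with $\V(\nu)\le w^4\bar v$ and $\E\V(\nu)\le y$. This function is nonnegative, nondecreasing and concave. Put $v_0=(1-2\eta)\bar v$. We claim that some continuation $\rho$ of $\pi$ has $F_\rho(v_0)\le(1+\eta)R/N$.

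Suppose not. Draw blocks in turn, each from a distribution that witnesses the failure of this inequality for the current continuation. Stop after $N$ blocks, or as soon as their internal variations sum to more than $(1-\eta)N\bar v$. Then repeat the last model until epoch $T$. The total variation is at most
\[
(1-\eta)N\bar v+w^4\bar v+N\le N\bar v\le V .
\]
Each block's variation has conditional mean at most $v_0$ and conditional variance at most $w^4\bar v^2$. By Chebyshev's inequality for the centered sum, fewer than $N$ blocks are drawn with probability at most $w^4/(\eta^2N)\le\eta/2$. The expected regret of $\pi$ then exceeds $(1-\eta/2)(1+\eta)R\ge R$, a contradiction.

Take $\rho$ as in the claim, and a supporting line $\beta+\lambda y$ of $F_\rho$ at $v_0$. Then $\beta,\lambda\ge0$, and
\[
R^\rho(\nu)\le\beta+\lambda\V(\nu)\ \text{ whenever }\V(\nu)\le w^4\bar v,\qquad
\beta+\lambda\bar v\le(1+C\eta)\frac RN\le C\phi .
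\]

\textbf{Step 3 (Removing the restriction).} Let $\rho$ challenge the monitor with stake $s=w^3\phi$, on an arbitrary block of variation $v$. Put $\theta=1+v/\bar v$. By \eqref{eq:PhiU} and Lemma \ref{lem:psi},
\[
U\le2wn\,\psi(\theta w\delta)+\phi\le3A\sqrt{\theta w}\,\phi,\qquad\text{so}\qquad W_b\le C\xi w\sqrt\theta\,\phi .
\]
If $v\le w^4\bar v$, apply Lemmas \ref{lem:mon}(c) and \ref{lem:chal} with $u=\beta+\lambda v\le C\theta\phi$. The regret is at most
\[
u+13W_b/w+W_b\sqrt{2u/s}+W_b^2/s\ \le\ \beta+\lambda v+C\xi\theta\phi .
\]
If $v>w^4\bar v$, use $G\ge-s-w$ in Lemma \ref{lem:mon}(c). The regret is at most $2W_b+2s\le C\xi\theta\phi$, because $\theta\ge w^4$ and $1/w\le\xi$.

This policy thus has regret at most $\beta+\lambda v+C\xi\phi(1+v/\bar v)$ on every sequence of length $h$. By \eqref{eq:psi}, $\phi\le\beta+\lambda\bar v+2C\xi\phi$. Hence $R\ge(1-C\xi)N\phi$. Since $N\phi\ge(T-Nw)\psi(\delta)$, the theorem follows. \qed

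\paragraph*{Proof of Theorem \ref{thm:env}.} Both bounds are trivial if $n=0$. Inequality \eqref{eq:coarse} follows from Lemma \ref{lem:mon}(b,c) and \eqref{eq:PhiU}. We prove \eqref{eq:sharp}.

\textbf{Step 1 (Preliminaries).} Define $W_b$ through \eqref{eq:PhiU}, and write $\bar\Psi=\bar\Psi(\mu,T)$. For any $i$ distinct blocks,
\[
\sum\Psi(\mu_b,n)\le\Psi(\mu,in)\le\sqrt{i/(Nw)}\ \bar\Psi .
\]
Put $W=\Gamma(\sqrt w\,\bar\Psi+Nw\sigma\sqrt n)$. Then any $i$ of the numbers $W_b$ sum to at most $W\sqrt{i/N}$, so the $i$th largest is at most $W/\sqrt{iN}$. Therefore
\begin{equation}\label{eq:spread}
\sum_bW_b\le W,\qquad\sum_bW_b^2\le W^2\log(eN)/N .
\end{equation}
Let $m_*$ attain $\Psi(\mu,T)$, and put $u_b=\eps_{m_*}wn+\lambda_{m_*}\V_{m_*}(\mu_b)+\sigma\sqrt n$. Then $\Phi(b)\le u_b$ and
\[
\sum_bu_b\le\Psi(\mu,T)+N\sigma\sqrt n\le W.
\]
We repeatedly use $M\log(eN)N^{-1/8}\le C/w$, which follows from $N=(Mw)^{10}$.

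\textbf{Step 2 (The outer layer).} Let $G_{b,m}$ be the gain that index $m$ would obtain in block $b$. The monitors, the stakes and this table of gains are independent of the randomness of Exp3, so we may condition on them.

On a fixed table of rewards in $[0,1]$ with at most $N$ rounds, Exp3 has expected regret at most $2\sqrt{(e-1)N(M+1)\log(M+1)}$ against each index \citep[Corollary 3.2]{ACFS}. The stake at least doubles at each restart. In units of gain, the total regret against any choice of one index per run of Exp3 is thus at most $CMN^{-1/8}Q_N$. Its mean is at most $CW/w$, since $\E Q_N\le2(wN+W)\le4W$.

Call block $b$ \emph{early} if $Q_b\le WN^{-1/8}$, and \emph{late} otherwise. The blocks in one run of Exp3 are all of one kind. Compare with index $0$ on early blocks and with $m_*$ on late blocks. By Lemma \ref{lem:mon}(c),
\begin{equation}\label{eq:split}
R^{\bar\pi}(\mu)\le\E\sum_{b\text{ early}}a(b)+\E\sum_{b\text{ late}}\bigl(a(b)-\min\{G_{b,m_*},s_b\}\bigr)+CW/w+Nw .
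\end{equation}

\textbf{Step 3 (Early blocks).} These form an initial segment, so $\sum_{\text{early}}Z_b\le WN^{-1/8}+\max_bZ_b$. Also $\E\max_bZ_b\le(\sum_bW_b^2)^{1/2}$. By Lemma \ref{lem:mon}(a) and \eqref{eq:spread}, the first term of \eqref{eq:split} is at most
\[
(1+6\eta)\,\E\sum_{b\text{ early}}u_b+CW/w .
\]

\textbf{Step 4 (Late blocks).} Lateness and the stake are determined before the block starts. On late blocks $s_b\ge s:=WN^{-3/4}\ge2\sigma\sqrt n$. Apply Lemma \ref{lem:chal} conditionally on the past, and then the Cauchy--Schwarz inequality. The second term of \eqref{eq:split} exceeds $\E\sum_{\text{late}}u_b$ by at most
\[
\frac{10W}w+\Bigl(\sum_bW_b^2\Bigr)^{1/2}\Bigl(\frac{2W}s\Bigr)^{1/2}+\frac1s\sum_bW_b^2
\ \le\ \frac{10W}w+\frac{W\sqrt{2\log(eN)}}{N^{1/8}}+\frac{W\log(eN)}{N^{1/4}}\ \le\ \frac{CW}w .
\]

\textbf{Step 5 (Regret along the horizon).} Combining the bounds,
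\[
R^{\bar\pi}(\mu)\le(1+6\eta)\bigl(\Psi(\mu,T)+N\sigma\sqrt n\bigr)+C\,\frac{\Gamma}{\sqrt w}\,\bar\Psi+C\,\Gamma N\sigma\sqrt n+Nw .
\]
Here $\Gamma/\sqrt w\le C\eta$ and $\Psi(\mu,T)\le\bar\Psi$. Each of $\Gamma$, $N$, $w$ and $\sigma/\sqrt d$ is at most a fixed power of $ML/\eta$. This gives \eqref{eq:sharp}. \qed

\paragraph*{Proof of Theorem \ref{thm:exact}.} Run the envelope with $\eta=1/(A\log^2T)$ on the subordinates of Lemma \ref{lem:psi}(c). If $\V(\mu)\le V$ and $V\ge1$, that lemma gives
\[
\Psi(\mu,T)\le(1+\eta)^2\,T\psi(V/T),\qquad\bar\Psi(\mu,T)\le2A\,T\psi(V/T).
\]
By Theorem \ref{thm:env}, for some constant $c'$,
\[
\R^{\bar\pi}(V,T)\le\bigl(1+C\log^{-2}T\bigr)\,T\psi(V/T)+T^{1-\gamma}\log^{c'}T .
\]
Since $T\psi(V/T)\ge V^\gamma T^{1-\gamma}/A$, the last term is at most $T\psi(V/T)\log^{-2}T$ when $V\ge\log^cT$ and $c$ is large enough. Theorem \ref{thm:low} now gives the first two claims. For smaller $V\ge1$ the bound is $T^{1-\gamma}$ times a polylogarithm, and regularity gives the last claim. \qed

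\paragraph*{Proof of Theorem \ref{thm:stat}.} We write $\mathrm{TV}$ for total variation distance and use $\mathrm{TV}\le\sqrt2\,\Hel$.

\textbf{Step 1 (Small drift goes unnoticed).} Run the stationary policy with horizon $h$ on a sequence $\nu$ of length at most $h$ and variation $v\le1/(12\sqrt h)$. Compare with its run on the constant sequence $\nu_1$. At each epoch the two outcome laws have Hellinger affinity at least $1-v^2$, whatever the history. Integrating backward in time, the laws of the two runs have affinity at least $(1-v^2)^h\ge1-hv^2$. Their total variation distance is thus at most $1/8$.

On the constant sequence the loss is at most $8Bh^\alpha$ with probability at least $7/8$. Gaps under $\nu_t$ and $\nu_1$ differ by at most $2\sqrt2\,v$. So on $\nu$ the loss is at most $9Bh^\alpha$ with probability at least $3/4$.

\textbf{Step 2 (Restarting on alarms).} Take $\eta=1/8$, $w=64$ and $d=81B^2(wn)^{2\alpha-1}$, with the stationary policy as the only subordinate. On a block of $n$ cycles, repeat Audit$(1,L)$ until the block ends, copying all free cycles. Let the block have variation $v$ and $S$ changes.

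Call an interval of cycles \emph{quiet} if its variation is at most $1/(12\sqrt{wn})$. Cut the block greedily into maximal quiet segments, letting any cycle that is not quiet form its own segment. Each segment but the last, extended by one cycle, is not quiet. These extensions cover each transition at most twice. So the number of segments is
\[
q\le1+2\min\{S,\,12\sqrt{wn}\,v\}.
\]
By Step 1, Lemma \ref{lem:audit} applies with $\Phi=0$ and with $\mathcal W$ the windows not contained in a quiet segment. Each such window contains the last cycle of a segment. Over all audits, the sums over $\mathcal W$ in Lemma \ref{lem:audit}(i) therefore total at most $4q\sqrt n$.

Suppose an audit starts in a quiet segment that has $t$ cycles left. By Step 1, the reference loses at most $\sqrt{dn}$ on its own epochs in these cycles, with probability at least $3/4$. The Azuma--Hoeffding inequality, applied to $a_g-(w-1)\Delta_{\tau_g}(x_g)$, then shows that $E=\{a([1,t])\le2\sigma\sqrt n\}$ has probability at least $2/3$. By Lemma \ref{lem:audit}(ii), the quota is reached inside the segment with probability at most $1/3+1/32+T^{-12}\le1/2$. So the expected number of audits is at most $2q$.

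By \eqref{eq:id} and Lemma \ref{lem:audit}(i,iii), the regret of the block is at most $CL^2\sigma\sqrt n\,q$. Rounding $h$ down to a multiple of $64$, we obtain for every $h\le T$ a policy $\rho_h$ with
\[
R^{\rho_h}(\nu)\le B'h^\alpha\bigl(1+\min\{S(\nu),\sqrt h\,\V(\nu)\}\bigr),\qquad B'=CL^3B .
\]

\textbf{Step 3 (Regret along the horizon).} For each power of two $j\le T$, define a subordinate that restarts $\rho_j$ every $j$ epochs, or runs $\rho_h$ if its horizon $h$ is less than $j$. Its regret is at most
\[
2B'j^{\alpha-1}h+B'j^\alpha\min\{S(\nu),\sqrt j\,\V(\nu)\}+B'h^\alpha .
\]
List it twice, once for each metric. Then \eqref{eq:G} holds with $M\le2L$ and $d=B'^2T^{2\alpha-1}$. Apply \eqref{eq:coarse}, and bound $\Psi$ by taking $j$ within a factor two of $\min\{T,T/S(\mu)\}$ or of $\min\{T,(T/\V(\mu))^{2/3}\}$. This proves the upper bound.

\textbf{Step 4 (The converse).} We hide the best decision by secret sharing. Put $h=\lceil(LT/V)^{2/3}\rceil$, $k=3L$ and $\zeta=1/(8\sqrt h)$. Decisions are vectors in $\{\pm1\}^k$. A model is a matrix $\omega\in\{\pm1\}^{k\times k}$, and its best decision is $x^*_i=\prod_j\omega_{ij}$. The reward is $h^{\alpha-1}\mathbf 1\{x=x^*\}$. Whatever the decision, the side observation consists of independent signs with means $\zeta\omega_{ij}$. Let $D$ be the largest Hellinger distance over decisions.

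Under a fixed model, majority votes after $t$ epochs recover $\omega$ except with probability $k^2e^{-\zeta^2t/2}$. Playing the resulting guess makes at most $CLh$ mistakes in expectation. Its regret over $j$ epochs is at most $h^{\alpha-1}\min\{j,CLh\}\le CLj^\alpha$.

Now draw $x^*$ uniformly, and every $h$ epochs redraw $\omega$ uniformly among the matrices consistent with $x^*$. Each redraw adds at most $k\zeta$ to the variation, so the total is at most $k\zeta T/h\le V$.

Let $P_+$ and $P_-$ be the laws of the observations of one entry during one period. Then $\mathrm{TV}(P_+,P_-)\le\sqrt{2h}\,\zeta\le1/2$. Given $x^*$, different rows and periods are independent, and row $i$ in one period has law
\[
\Bigl(\frac{P_++P_-}2\Bigr)^{\otimes k}+x_i^*\Bigl(\frac{P_+-P_-}2\Bigr)^{\otimes k}.
\]
The second term has $L^1$ norm at most $2^{-k}$. So the law of all side observations is within total variation $kT2^{-k}$ of a law that does not depend on $x^*$.

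Until $x^*$ is first played, all rewards are zero. Any policy therefore plays $x^*$ at some epoch with probability at most $(k+1)T2^{-k}\le1/2$. Its expected regret is at least
\[
Th^{\alpha-1}/2\ \ge\ V^{2(1-\alpha)/3}T^{(1+2\alpha)/3}/(4L),
\]
as claimed. \qed

\end{document}
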